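\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title[Invariant spaces of measures]{Null spaces of potentials and invariant spaces of measures in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the closed isometry invariant spaces of measures, under moment conditions, on the infinite dimensional Hilbert space, real hyperbolic space and sphere. Equivalently, we determine how much of a measure is recovered from its integrals against the isometric copies of a continuous function, which need not be radial or conditionally positive definite. On the hyperbolic space and on the sphere, every nonzero invariant space is defined by the vanishing of moments. On the Hilbert space there is exactly one further family: the measures whose Fourier transform vanishes on a ball centred at the origin. The proofs reduce the problem to finite dimensions, by showing that every invariant space is stable under a nonlinear folding operation.
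\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two probabilities on a metric space $(X,d)$ are often compared by integrating their difference $\mu$ against functions built from the geometry of $X$. Two choices are common:
\begin{enumerate}
\item[$(I)$] Functions of the distance, which produce the potential
$$
y\in X\mapsto \int_X f(d(x,y))\,d\mu(x).
$$
The energy distance and the maximum mean discrepancy of a radial kernel are based on this choice.
\item[$(II)$] Indicators of the congruent copies of a set, such as a half-space or a ball.
\end{enumerate}
In both cases the isometries of $X$ permute the test functions. The measures that the test does not detect therefore form an invariant vector space, which we call its null space. In infinite dimensions, several particular tests are known to separate probabilities:

$\bullet$ The powers $\|x-y\|^{a}$, $a\in(0,\infty)\setminus 2\mathbb{N}$, on a Hilbert space \cite{Linde}, \cite{GK}, \cite{Kol}. The case $a=1$ is also in \cite{Lyons13}.

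$\bullet$ Nonconstant completely monotone functions of $\|x-y\|^2$ \cite{Gauss}, \cite{ZGD}, and the singular kernel $\log\|x-y\|$ \cite{HJ}.

$\bullet$ The small balls of a Hilbert space \cite{Chr}.

$\bullet$ On a real hyperbolic space, the distance and its nonconstant Bernstein functions (\cite{Guella}, after the finite dimensional result of \cite{Lyons14}), and the negative powers of $\cosh d$ \cite{Gauss}.

The closest result to ours is Theorem 5.1 of Guella \cite{Guella}. Let $CM_\ell$ be the set of continuous functions $\phi$ on $[0,\infty)$ for which $(-1)^\ell\phi^{(\ell)}$ is completely monotone, and let $\psi$ be a difference of two of them. Guella shows that, on an infinite dimensional Hilbert space, the potentials of $\psi(\|x-y\|^2)$ determine the measures with a moment of order $2\ell$ if and only if $\psi$ is not a polynomial. Nonzero null spaces also occur in \cite{Guella}: following Mattner \cite{Mattner}, the energy distances of higher order are defined on the measures whose first few moments vanish. This suggests a question that we have not found in the literature. \emph{Is the vanishing of moments the only way in which a measure can escape an isometry invariant test?}

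We answer it by listing all the null spaces of the three geometries discussed in \cite{Guella}. The test functions are only required to be continuous and to satisfy a growth bound.

On the Hilbert space the answer is negative. Theorem \ref{hilbert} shows that exactly one family of null spaces is not given by moments, and that it is indexed by a radius. A function fails to determine measures precisely when it is entire of finite exponential type. On the hyperbolic space and on the sphere the answer is positive, by Theorems \ref{hyper} and \ref{sphere}. For instance, the isometric copies of \emph{any} nonconstant bounded continuous function determine the finite measures on the hyperbolic space.

The finite dimensional problem belongs to the theory of spectral synthesis and of the Pompeiu problem \cite{BST}, \cite{Sitaram}, \cite{Plat90}, \cite{Plat95}, and has many more solutions. On $\R^n$ the Fourier transform can be required to vanish on an arbitrary closed union of spheres about the origin. On $S^n$ an arbitrary set of degrees of spherical harmonics can be removed. On a finite dimensional hyperbolic space, the bounded harmonic functions have a nonzero null space. Moreover, the usual tools, convolution and Haar measure, are missing in infinite dimensions. Our substitute is Theorem \ref{fold}, which produces finite dimensional measures inside every null space.

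Section \ref{defs} fixes the notation and the classical facts that we use. Section \ref{secfold} introduces the folding of a measure. The classification is stated in Section \ref{sechil} for the Hilbert space and in Section \ref{sechyp} for the other two spaces. All proofs are in Section \ref{proofs}.

\section{Definitions}\label{defs}

Throughout, $\cH$ is a separable real Hilbert space of infinite dimension. The letters $E$ and $L$ denote finite dimensional subspaces, and $P_E$ is the orthogonal projection onto $E$. On $\cH\oplus\R$ we use the form $[(x,t),(y,t')]:=tt'-\langle x,y\rangle$, and for $x\in\cH$ we write
$$
t_x:=\sqrt{1+\|x\|^2},\qquad \bar x:=(x,t_x).
$$
The space $X$ is one of the following:
\begin{enumerate}
\item[$(i)$] the Hilbert space $\cH$;
\item[$(ii)$] the hyperbolic space $\bH$, that is, the set $\cH$ with the metric given by $\cosh d(x,y)=[\bar x,\bar y]$, which induces the norm topology;
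\item[$(iii)$] the unit sphere $S\subset\cH$, with $\cos d(x,y)=\langle x,y\rangle$.
\end{enumerate}
The group $G$ of surjective isometries of $X$ always contains the orthogonal group $O(\cH)$. We put $X_E:=X\cap E$, and say that a measure is \emph{finite dimensional} if it is concentrated on some $X_E$.

Fix $s,b\geq0$ and let
$$
w(r):=(1+r)^s(\log(e+r))^b .
$$
This weight satisfies $w(r+t)\leq w(r)w(t)$ and $w(rt)\lesssim w(r)w(t)$, where $\lesssim$ denotes an inequality up to a constant factor. Let $C_w(X)$ be the space of continuous complex functions with $|F(x)|\lesssim w(\|x\|)$, and let $\M_w(X)$ be the space of complex Borel measures with $w(\|x\|)\in L^1(|\mu|)$. Both are $G$-invariant. When $s=b=0$ or $X=S$, they are the bounded continuous functions and the finite measures. On $\bH$, $w(\|x\|)$ is comparable to $e^{sd(x,0)}(1+d(x,0))^b$.

\begin{defn}
The null space of a family $\cF\subset C_w(X)$ is
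$$
N(\cF):=\Big\{\mu\in\M_w(X):\ \int_X F(gx)\,d\mu(x)=0\ \text{ for all }F\in\cF,\ g\in G\Big\}.
$$
A function $F$ is determining if $N(F)=\{0\}$.
\end{defn}

For a null space $N$, let $N^\perp\subset C_w(X)$ be its annihilator. It is $G$-invariant, and a measure that annihilates $N^\perp$ belongs to $N$. By the bipolar theorem, the null spaces are exactly the $G$-invariant subspaces of $\M_w(X)$ that are closed in the weak topology defined by $C_w(X)$. If $F=f(d(\cdot,y_0))$, then $N(F)$ consists of the measures whose potential in $(I)$ vanishes identically.

A function on $X$ is a \emph{polynomial} if, for some $m$, its restriction to every $X_E$ agrees with a polynomial of degree at most $m$ in $x$ (in $\bar x$, when $X=\bH$).

We use three classical tools.

\emph{Fourier transform.} We write $\widehat\mu(\xi):=\int e^{-i\langle\xi,x\rangle}d\mu(x)$. The spectrum of a tempered function $F$ on $E$ is the support of the distribution $\widehat F$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor}, the spectrum lies in $\{\|\xi\|\leq\sigma\}$ if and only if $F$ has an entire extension such that, for some $M$,
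\begin{equation}\label{pws}
|F(z)|\lesssim(1+|z|)^Me^{\sigma|\operatorname{Im}z|}.
\end{equation}

\emph{Spherical harmonics} \cite{Groemer}. Let $n=\dim E\geq2$. Denote by $\cP_k(E)$ the homogeneous polynomials of degree $k$, which are spanned by the powers $\langle x,y\rangle^k$, and by $\cY_k(E)$ the harmonic ones. The spaces $\cY_k(E)$ are irreducible and pairwise inequivalent under $O(E)$, and for $h\in\cY_k(E)$
\begin{equation}\label{harm}
\begin{gathered}
\cP_k(E)=\bigoplus_{0\leq 2i\leq k}\|x\|^{2i}\cY_{k-2i}(E),\\
\Delta(\|x\|^{2j}h)=2j(2j+2k+n-2)\|x\|^{2j-2}h .
\end{gathered}
\end{equation}
The closed span of the $O(E)$-orbit of a function in $C(S_E)$ is the closed span of those $\cY_k(E)$ in which the function has a nonzero component. Also,
\begin{equation}\label{restr}
\cY_k(E)|_{E_0}=\cP_k(E_0)\qquad\text{if }E_0\subsetneq E,
\end{equation}
because $(\langle x,y\rangle+i\|y\|\langle x,v\rangle)^k$ is harmonic when $y\in E_0$ and $v\in E$ is a unit vector orthogonal to $E_0$.

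\emph{Funk's theorem} \cite[Section 3.4]{Groemer}. If $\dim E\geq3$ and a continuous function on $S_E$ has mean zero on every great sphere of codimension one, then the function is odd.

\section{Folding of measures}\label{secfold}

Let $v$ be a unit vector orthogonal to $E$. The \emph{folding} $\mu_{E,v}$ of $\mu\in\M_w(X)$ is the measure defined by
$$
\int_XF\,d\mu_{E,v}:=\frac12\sum_{\pm}\int_XF\big(P_Ex\pm\|x-P_Ex\|v\big)\,d\mu(x).
$$
Thus the component of $x$ orthogonal to $E$ is rotated onto the line $\R v$, by a rotation that depends on $x$. Norms are preserved, so $\mu_{E,v}$ is a finite dimensional element of $\M_w(X)$. Distances are not preserved, so the two maps involved are not limits of isometries. Nevertheless, the following holds.

\begin{thm}\label{fold}
If $N\subset\M_w(X)$ is a null space and $\mu\in N$, then every folding of $\mu$ belongs to $N$.
\end{thm}

The foldings converge to $\mu$ as $E$ increases, so a null space is determined by its finite dimensional elements.

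\begin{cor}\label{reduce}
Let $N$ be a null space. A function in $C_w(X)$ that is annihilated by the finite dimensional measures of $N$ belongs to $N^\perp$. In particular, a null space that contains these measures contains $N$.
\end{cor}

\section{Null spaces on a Hilbert space}\label{sechil}

There are two families of examples. The first is
$$
\cN_\sigma:=\{\mu\in\M_w(\cH):\ \widehat\mu(\xi)=0\text{ whenever }\|\xi\|<\sigma\},\qquad 0<\sigma\leq\infty .
$$
This is the null space of the characters with $\|\xi\|<\sigma$, and $\cN_\infty=\{0\}$.

For the second, order the set $D:=\{(j,k)\in\Z_+^2:\ 2j+k\leq s\}$ by
$$
(j',k')\preceq(j,k)\iff j'+k'\leq j+k\ \text{ and }\ 2j'+k'\leq 2j+k .
$$
A possibly empty set $\Lambda\subset D$ is a \emph{lower set} if it contains everything that precedes one of its elements. Put
$$
\cN_\Lambda:=\Big\{\mu\in\M_w(\cH):\ \int_\cH\|x\|^{2j}\langle x,y\rangle^k d\mu(x)=0,\ \ (j,k)\in\Lambda,\ y\in\cH\Big\}.
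$$
The moment conditions imposed in Section 4 of \cite{Guella} correspond to $\Lambda=\{2j+k\leq\ell-1\}$.

The \emph{type} $\tau(F)\in[0,\infty]$ of $F\in C_w(\cH)$ is the least $\sigma$ such that, for every $E$, the spectrum of $F|_E$ lies in $\{\|\xi\|\leq\sigma\}$. The type is zero exactly for the polynomials, whose degree is then at most $s$.

\begin{thm}\label{hilbert}
The null spaces in $\M_w(\cH)$ are the spaces $\cN_\sigma$, $0<\sigma\leq\infty$, and the spaces $\cN_\Lambda$, where $\Lambda\subset D$ is a lower set. They are pairwise distinct. Given $\cF\subset C_w(\cH)$, let $\sigma:=\sup_{F\in\cF}\tau(F)$.
\begin{enumerate}
\item[$(i)$] If $\sigma>0$, then $N(\cF)=\cN_\sigma$.
\item[$(ii)$] If $\sigma=0$, then $N(\cF)=\cN_\Lambda$ for a lower set $\Lambda$.
\end{enumerate}
In particular, $F$ is determining if and only if $\tau(F)=\infty$.
\end{thm}

For finite measures ($s=b=0$) the list is a chain: all measures, the measures of total mass zero, and the spaces $\cN_\sigma$. By Equation \ref{pws}, a function is determining as soon as it fails to be analytic on one line. For potentials we obtain the following.

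\begin{cor}\label{radial}
Let $\psi:[0,\infty)\to\mathbb{C}$ be continuous and nonzero, with $|\psi(r^2)|\lesssim w(|r|)$. Let $\sigma\in[0,\infty]$ be least such that the spectrum of $r\in\R\mapsto\psi(r^2)$ lies in $[-\sigma,\sigma]$. For $\mu\in\M_w(\cH)$ consider the equation
\begin{equation}\label{pot}
\int_\cH\psi(\|x-y\|^2)\,d\mu(x)=0,\qquad y\in\cH .
\end{equation}
\begin{enumerate}
\item[$(i)$] If $\psi$ is not a polynomial, then $\sigma>0$, and Equation \ref{pot} holds if and only if $\widehat\mu(\xi)=0$ for $\|\xi\|<\sigma$.
\item[$(ii)$] If $\psi$ is a polynomial of degree $m$, then Equation \ref{pot} holds if and only if $\mu\in\cN_\Lambda$ for $\Lambda=\{j+k\leq m\}$.
\item[$(iii)$] If $\psi$ is a difference of two functions in $CM_\ell$ and is not a polynomial, then $\sigma=\infty$.
\end{enumerate}
\end{cor}

Part $(iii)$ recovers the uniqueness in Theorem 5.1 of \cite{Guella}. Outside that class, the polynomials are no longer the only exceptions. The kernel $\cos\|x-y\|$ has $\sigma=1$. The kernel $f(\|x-y\|)$ with
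$$
f(r)=\int_r^\infty\frac{\sin^4u}{u^3}\,du
$$
is positive, decreases strictly to zero, and has $\sigma=4$. Neither kernel distinguishes the probabilities on a line with densities $p(t)=(1-\cos t)/(\pi t^2)$ and $p(t)(1+\cos5t)$, since their Fourier transforms agree on $[-4,4]$.

Such examples cannot have an exponential moment, since $\widehat\mu$ would then be analytic on lines. In particular, $\cN_\sigma$ contains no nonzero measure of compact support. By the Hahn--Banach theorem, the isometric copies of $F\in C_w(\cH)$ span a dense subspace of $C(Y)$ for every compact $Y\subset\cH$ if and only if $F$ is not a polynomial. This resembles the approximation theorem of \cite{LLPS}, but no dilations are needed.

The classification also applies to the tests in $(II)$. A Borel set $B\subset\cH$ is \emph{Haar null} if some Borel probability vanishes on every translate of $B$.

\begin{cor}\label{sets}
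Let $A\subset\cH$ be a Borel set with Haar null boundary, such that both $A$ and its complement have interior points. A finite measure that vanishes on all congruent copies of $A$ is zero. This applies to every convex Borel set $A\neq\cH$ with nonempty interior.
\end{cor}

A half-space gives the Cram\'er--Wold theorem, and a ball gives Christensen's theorem \cite{Chr}. One ellipsoid, cone or slab with nonempty interior works equally well.

\section{Null spaces on hyperbolic spaces and spheres}\label{sechyp}

Let $\kappa(x,y):=\cosh d(x,y)$ on $\bH$ and $\kappa(x,y):=\cos d(x,y)$ on $S$. For $K\subset\Z_+$, with $K\subset[0,s]$ in the hyperbolic case, consider the null space
$$
\cN_K:=\Big\{\mu\in\M_w(X):\ \int_X\kappa(x,y)^kd\mu(x)=0,\ \ k\in K,\ y\in X\Big\}.
$$
We call $K$ \emph{admissible} if $k-2\in K$ whenever $k\in K$ and $k\geq2$. The empty set is allowed.

The spaces $\cN_\sigma$ with finite $\sigma$ have no hyperbolic counterpart.

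\begin{thm}\label{hyper}
The null spaces in $\M_w(\bH)$ are $\{0\}$ and the spaces $\cN_K$ with $K\subset[0,s]$ admissible. They are pairwise distinct. A function in $C_w(\bH)$ is determining if and only if it is not a polynomial.
\end{thm}

So there are only finitely many null spaces. When $s<1$ there are three: $\{0\}$, the measures of total mass zero, and $\M_w(\bH)$.

\begin{cor}\label{hypercor}
Let $f:[0,\infty)\to\mathbb{C}$ be continuous with $|f(r)|\lesssim e^{sr}(1+r)^b$. The potentials of $f(d(x,y))$ determine the measures in $\M_w(\bH)$ if and only if $f(r)$ is not a polynomial in $\cosh r$.
\end{cor}

Taking $s=0$ and $b=a$, we see that for every $a>0$ the function
$$
y\in\bH\mapsto\int_\bH d(x,y)^a\,d\mu(x)
$$
determines a measure with finite moment of order $a$. For probabilities and $a\leq1$, this follows from Theorems 4.1 and 4.2 of \cite{Guella}. Unlike on $\cH$, the even exponents are not exceptional.

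\begin{thm}\label{sphere}
The null spaces of finite measures on $S$ are the spaces $\cN_K$ with $K\subset\Z_+$ admissible. They are pairwise distinct, and $\cN_{\Z_+}=\{0\}$. A bounded continuous function on $S$ is determining if and only if neither its even part nor its odd part is a polynomial.
\end{thm}

For example, the even part of $d(\cdot,y)$ is the constant $\pi/2$. This agrees with the fact that the sphere is not of strong negative type \cite{Lyons20}.

\section{Proofs}\label{proofs}

\subsection{Section \ref{secfold}}

\begin{proof}[\textbf{Proof of Theorem \ref{fold}}]
Let $J:\cH\to\cH$ be a linear isometry, not necessarily onto. Choose $U_n\in O(\cH)$ that agrees with $J$ on the first $n$ vectors of an orthonormal basis. Then $U_nx\to Jx$ for every $x$, and dominated convergence shows that the image measure $J_*\mu$ is in $N$. Take $J$ equal to the identity on $E$, with range in $v^\perp$. Since $(J_*\mu)_{E,v}=\mu_{E,v}$, we may assume that $\mu$ is concentrated on $v^\perp$.

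Fix $F\in N^\perp$ and a subspace $L\subset(E+\R v)^\perp$ with $\dim L\geq2$, and let $L':=L+\R v$. On the unit sphere of $L'$ define
$$
h(\omega):=\int_XF\big(x-P_Lx+\|P_Lx\|\omega\big)\,d\mu(x).
$$
For $x\perp v$ the vector $x-P_Lx$ is orthogonal to $L'$, so the argument of $F$ has norm $\|x\|$. Hence $h$ is well defined and continuous.

Extend $U\in O(L')$ and $R\in O(L)$ to $\cH$ by the identity on the orthogonal complements. For $x\perp v$ we have $URx=x-P_Lx+URP_Lx$. When $R$ is distributed according to the Haar probability, $RP_Lx$ is uniform on the sphere of radius $\|P_Lx\|$ in $L$. By Fubini's theorem,
$$
\int_{S_L}h(U\omega)\,d\omega=\int_{O(L)}\int_XF(URx)\,d\mu(x)\,dR=0 .
$$
Every great sphere of codimension one in $S_{L'}$ has the form $US_L$. Funk's theorem gives $h(v)+h(-v)=0$, that is,
$$
\sum_\pm\int_XF\big(x-P_Lx\pm\|P_Lx\|v\big)\,d\mu(x)=0 .
$$
Let $L$ run through an increasing sequence whose union is dense in $(E+\R v)^\perp$. Then $P_Lx\to x-P_Ex$ for $x\perp v$, and dominated convergence gives $\int F\,d\mu_{E,v}=0$. As $F\in N^\perp$ was arbitrary, $\mu_{E,v}\in N$.
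\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{reduce}}]
Take increasing subspaces $E_n$ with dense union and unit vectors $v_n\perp E_n$. The points $P_{E_n}x\pm\|x-P_{E_n}x\|v_n$ have norm $\|x\|$ and converge to $x$. Hence $\int F\,d\mu_{E_n,v_n}\to\int F\,d\mu$ for $F\in C_w(X)$ and $\mu\in N$, and Theorem \ref{fold} gives the first claim. The second follows by taking annihilators.
\end{proof}

\subsection{Section \ref{sechil}}

The next lemma is the classical local form of Wiener's Tauberian theorem with a Beurling weight. We include the proof.

\begin{lem}\label{wiener}
If $F\in C_w(\R^n)$ and $\nu\in\M_w(\R^n)$ satisfy $F*\nu=0$, then $\widehat\nu$ vanishes on the spectrum of $F$.
\end{lem}

\begin{proof}
Suppose that $\widehat\nu(\eta)\neq0$. Multiplying $F$ and $\nu$ by $e^{-i\langle\eta,x\rangle}$ and normalizing, we may assume that $\eta=0$ and $\nu(\R^n)=1$. Let $k$ be a Schwartz function with $\widehat k=1$ on the unit ball. Put $k_\epsilon(x):=\epsilon^nk(\epsilon x)$ and $r_\epsilon:=k_\epsilon-k_\epsilon*\nu$. Then
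$$
\int|r_\epsilon(x)|\,w(\epsilon\|x\|)\,dx\leq\iint|k(u)-k(u-\epsilon x)|\,w(\|u\|)\,du\,d|\nu|(x),
$$
which tends to $0$ with $\epsilon$ by dominated convergence. Fix $\epsilon$ for which the left side is less than $1$. Convolution with $r_\epsilon$ is then a strict contraction for the norm $\sup_x|\Phi(x)|/w(\epsilon\|x\|)$ on $C_w(\R^n)$.

Let $\phi$ be a Schwartz function with $\widehat\phi$ supported in the ball of radius $\epsilon$. The function $\Phi:=F*\phi$ satisfies $\Phi*k_\epsilon=\Phi$ and $\Phi*\nu=0$. Thus $\Phi=\Phi*r_\epsilon$, and so $\Phi=0$. Therefore $\widehat F$ vanishes near $0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{hilbert}}]
Write $N:=N(\cF)$.

\emph{Step 1: if $\sigma>0$, then $N\subset\cN_\sigma$.} By Corollary \ref{reduce} it is enough to consider $\nu\in N$ concentrated on a subspace $E_0$. Let $0<\lambda<\sigma$. There are $F\in\cF$ and $E$ such that the spectrum of $F|_E$ contains a point $\eta$ with $\|\eta\|>\lambda$. The estimate in Equation \ref{pws} passes to subspaces, so such a point still exists when $E$ is enlarged. We may thus assume that $E\supsetneq E_0$.

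For $U\in O(E)$ and $y\in E$ the map $x\mapsto y-Ux$ extends to an element of $G$, so $(F|_E)*(U_*\nu)=0$. By Lemma \ref{wiener}, $\widehat\nu$ vanishes on the sphere of radius $\|\eta\|$ in $E$. This sphere projects onto the whole closed ball of the same radius in $E_0$, and $\widehat\nu(\xi)=\widehat\nu(P_{E_0}\xi)$ for every $\xi\in\cH$. Hence $\widehat\nu(\xi)=0$ for $\|\xi\|\leq\lambda$.

\emph{Step 2: if $\sigma>0$, then $\cN_\sigma\subset N$.} We may assume that $\sigma<\infty$. Let $\mu\in\cN_\sigma$, $F\in\cF$ and $0<r<1$. Let $\phi$ be a Schwartz function on a subspace $E$, with $\phi(0)=1$ and $\widehat\phi$ compactly supported. For small $\epsilon$, the function $F(rx)\phi(\epsilon x)$ is integrable on $E$ and its Fourier transform has compact support in $\{\|\xi\|<\sigma\}$. Fourier inversion and Fubini's theorem give
$$
\int_\cH F(rP_Ex)\,\phi(\epsilon P_Ex)\,d\mu(x)=0 .
$$
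Let $\epsilon\to0$, then $r\to1$, and then let $E$ increase to $\cH$. By dominated convergence, $\int F\,d\mu=0$. Since $\cN_\sigma$ is $G$-invariant, $(i)$ is proved.

\emph{Step 3: the listed spaces are distinct null spaces.} Let $\Lambda$ be a lower set. The space $\cN_\Lambda$ is closed and $O(\cH)$-invariant. The function $\|x+a\|^{2j}\langle x+a,y\rangle^k$ is a combination of the terms $\|x\|^{2j'}\langle x,a\rangle^i\langle x,y\rangle^l$ with $j'+i\leq j$ and $l\leq k$. These satisfy $(j',i+l)\preceq(j,k)$, so by polarization $\cN_\Lambda$ is translation invariant. Hence it is a null space.

By Equation \ref{harm}, a measure in $\M_w(\cH)$ concentrated on $E$, with $\dim E\geq2$, lies in $\cN_\Lambda$ if and only if it annihilates
$$
\Pi_\Lambda(E):=\bigoplus_{(j,k)\in\Lambda}\|x\|^{2j}\cY_k(E).
$$
These finite dimensional spaces are different for different $\Lambda$, so finitely supported measures distinguish the spaces $\cN_\Lambda$. Each $\cN_\Lambda$ contains a nonzero finitely supported measure, and no $\cN_\sigma$ does. If $\sigma<\sigma'$, a nonzero Schwartz density on a line with Fourier transform supported in $(\sigma,\sigma')$ lies in $\cN_\sigma\setminus\cN_{\sigma'}$.

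\emph{Step 4: the polynomials in $N^\perp$.} From now on $\sigma=0$. Define
$$
\Lambda:=\{(j,k)\in D:\ \|x\|^{2j}\langle x,y\rangle^k\in N^\perp\text{ for every }y\in\cH\},
$$
and define $\Pi_\Lambda(E)$ as above. For each $(j,k)\in D\setminus\Lambda$, Corollary \ref{reduce} provides a finite dimensional $\nu_{j,k}\in N$ that does not annihilate all the functions $\|x\|^{2j}\langle x,y\rangle^k$. Let $E_0$ carry these finitely many measures. We claim that
\begin{equation}\label{claim}
F|_E\in\Pi_\Lambda(E)\quad\text{for every polynomial }F\in N^\perp,
\end{equation}
whenever $E\supsetneq E_0$ and $\dim E\geq2$.

Let $M$ be the space of polynomials on $E$ of degree at most $s$ that are annihilated by all measures of $N$ concentrated on $E$. It is finite dimensional and invariant under the motions of $E$, hence also under $\Delta$. It contains $F|_E=\sum_{j,k}\|x\|^{2j}h_{j,k}$, where $h_{j,k}\in\cY_k(E)$. So for each $k$ it contains the $O(E)$-isotypic component $p:=\sum_j\|x\|^{2j}h_{j,k}$.

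Suppose that $p\neq0$, and let $j_1$ be the largest $j$ with $h_{j,k}\neq0$. For $0\leq i\leq j_1$, Equation \ref{harm} shows that $\Delta^{j_1-i}p$ is a nonzero multiple of $\|x\|^{2i}h_{j_1,k}$ plus an element of $\bigoplus_{j<i}\|x\|^{2j}\cY_k(E)$. By induction on $i$ and irreducibility, $\|x\|^{2i}\cY_k(E)\subset M$ for $0\leq i\leq j_1$. By Equation \ref{restr}, all measures of $N$ concentrated on $E_0$ annihilate $\|x\|^{2i}\cP_k(E_0)$. The choice of $E_0$ forces $(i,k)\in\Lambda$, which proves Equation \ref{claim}.

\emph{Step 5: $\Lambda$ is a lower set.} A directional derivative of a polynomial is a linear combination of its translates, so the polynomials in $N^\perp$ are stable under differentiation. Let $(j,k)\in\Lambda$.
\begin{enumerate}
\item[(a)] If $k\geq2$, then $(j+1,k-2)\in\Lambda$. Indeed, $\|x\|^{2j}\langle x,e\rangle^2\langle x,y\rangle^{k-2}\in N^\perp$ by polarization. Sum over $e$ in an orthonormal basis, using dominated convergence.
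\item[(b)] If $j\geq1$, then $(j-1,k+1)\in\Lambda$. Take $e,y$ orthonormal. Differentiating along $e$ gives $\|x\|^{2j-2}\langle x,e\rangle\langle x,y\rangle^k\in N^\perp$. The polynomial $\langle x,e\rangle\langle x,y\rangle^k$ is not divisible by $\|x\|^2$, as it does not vanish at the complex point $e+iy$. It therefore has a nonzero component in $\cY_{k+1}(E)$ when $e,y\in E$, and Equation \ref{claim} applies.
\item[(c)] If $j=0$ and $k\geq1$, then $(0,k-1)\in\Lambda$, by differentiating along $y$.
\end{enumerate}
Let $(j',k')\preceq(j,k)$ be a different pair. If $2j'+k'=2j+k$, then $k\geq k'+2$ and we use (a). Otherwise we use (b) when $j\geq1$ and (c) when $j=0$. In each case we reach a pair of $\Lambda$ that is strictly below $(j,k)$ and is still $\succeq(j',k')$. Repeating this gives $(j',k')\in\Lambda$.

\emph{Step 6: $N=\cN_\Lambda$.} The inclusion $N\subset\cN_\Lambda$ holds by the definition of $\Lambda$. For $F\in\cF$ and $g\in G$, the function $F\circ g$ is a polynomial in $N^\perp$. By Equation \ref{claim}, it is annihilated by every finite dimensional measure of $\cN_\Lambda$. Since $\cN_\Lambda$ is a null space, Corollary \ref{reduce} gives $\cN_\Lambda\subset N$.
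\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{radial}}]
Let $F(x):=\psi(\|x\|^2)$, so that Equation \ref{pot} means $\mu\in N(F)$. Restricting $F$ to a line gives $\tau(F)\geq\sigma$. If $\sigma<\infty$, then $\psi(r^2)$ extends to an even entire function that satisfies Equation \ref{pws}. So $\psi$ is entire, and $\psi(z_1^2+\dots+z_n^2)$ extends $F|_E$. When $\zeta^2=z_1^2+\dots+z_n^2$, we have $|\zeta|\leq|z|$ and
$$
2(\operatorname{Im}\zeta)^2=|\zeta|^2-\operatorname{Re}\zeta^2\leq|z|^2-|\operatorname{Re}z|^2+|\operatorname{Im}z|^2=2|\operatorname{Im}z|^2 .
$$
Hence $\tau(F)=\sigma$. Since $\sigma=0$ only for polynomials, $(i)$ follows from Theorem \ref{hilbert}.

In $(ii)$, the set $\Lambda=\{j+k\leq m\}$ is the smallest lower set containing $(m,0)$. It contains $(j,0)$ for $j\leq m$, so $\cN_\Lambda\subset N(F)$. By Equation \ref{claim} the lower set of $N(F)$ contains $(m,0)$, which gives the reverse inclusion.

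For $(iii)$, suppose that $\sigma<\infty$. Then $\psi^{(\ell)}$ is entire of order at most $1/2$. By Bernstein's theorem it agrees on $\operatorname{Re}t>0$ with a difference of two Laplace transforms of positive measures, so it is bounded on $\operatorname{Re}t\geq1$. The Phragm\'en--Lindel\"of principle bounds it on $\operatorname{Re}t\leq1$ as well. It is therefore constant, and $\psi$ is a polynomial.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{sets}}]
Take $s=b=0$. Let $\lambda$ be a probability that vanishes on all translates of $\partial A$. After translating, restricting and normalizing, we may assume that $\lambda$ is concentrated on a ball about $0$ of arbitrarily small radius. The function
$$
F(x):=\int_\cH\mathbf{1}_A(x+y)\,d\lambda(y)
$$
is continuous by dominated convergence, because $\lambda(\partial A-x)=0$ for every $x$. By Fubini's theorem, a finite measure that vanishes on the congruent copies of $A$ lies in $N(F)$. If the radius is small enough, then $F=1$ on some ball and $F=0$ on another. So $F$ is not analytic on a line that meets both, $\tau(F)=\infty$, and $N(F)=\{0\}$.

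Now let $A\neq\cH$ be convex with an interior point $a$. It lies in a half-space, so its complement has interior points. Let $x\in\partial A$. The function $t\mapsto\operatorname{dist}(x+t(a-x),A)$ vanishes on $[0,1]$. A supporting hyperplane at $x$ shows that it is at least $c|t|$ for $t<0$, with $c>0$. Thus $\operatorname{dist}(\cdot,A)$ is not G\^ateaux differentiable at any point of $\partial A$. A real Lipschitz function on a separable Banach space is G\^ateaux differentiable outside a Haar null set \cite[Chapter 6]{BL}, so $\partial A$ is Haar null.
\end{proof}

\subsection{Section \ref{sechyp}}

We begin with remarks common to $X=\bH$ and $X=S$. Let $\cP_k(X_E)$ consist of the restrictions to $X_E$ of the homogeneous polynomials of degree $k$ in $\bar x$, respectively in $x$. This space is spanned by the restrictions of the functions $\kappa(\cdot,y)^k$, $y\in X$. So a measure on $X_E$ lies in $\cN_{\{k\}}$ if and only if it annihilates $\cP_k(X_E)$.

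Since $\kappa(x,x)=1$, we have $\cP_{k-2}(X_E)\subset\cP_k(X_E)$, and Corollary \ref{reduce} gives $\cN_{\{k\}}\subset\cN_{\{k-2\}}$. For every null space $N$, the set
$$
K(N):=\{k:\ N\subset\cN_{\{k\}}\}\qquad(k\leq s\text{ when }X=\bH)
$$
is therefore admissible, and $N\subset\cN_{K(N)}$.

Let $K$ be admissible. On a geodesic of $\bH$ with arc length $\theta$, the spaces $\cP_k$, $k\in K$, span the same space as the functions $e^{j\theta}$, $|j|\in K$. On a great circle of $S$ the same holds with $e^{ij\theta}$. Given $k\notin K$, there is a finitely supported measure on the geodesic that annihilates these functions but not $e^{k\theta}$. On the circle, $\cos(k\theta)\,d\theta$ has the analogous property. Hence the spaces $\cN_K$ are pairwise distinct, and they are nonzero on $\bH$.

The next lemma is the main step for $\bH$. Differentiating with respect to the inner parameters of a smoothed function is an idea from \cite{LLPS}. Semigroups of compressions of isometries, such as the one below, are familiar from Olshanski's work on infinite dimensional classical groups \cite{Olsh}.

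\begin{lem}\label{hyplem}
Let $N\subset\M_w(\bH)$ be a null space, let $\nu\in N$ be nonzero and finite dimensional, and let $F\in N^\perp$. For every $E$, the restriction of $F$ to $\bH_E$ belongs to the sum of the spaces $\cP_k(\bH_E)$ over those $k\leq s$ for which $\nu\in\cN_{\{k\}}$.
\end{lem}

\begin{proof}
Let $\nu$ be concentrated on $\bH_{E_0}$. Moving it by an isometry that preserves $\bH_{E_0}$, we may assume that $0$ lies in its support. Write $\bar E:=E\oplus\R$, with Euclidean norm $|\cdot|$, and consider the open convex set
$$
\Omega:=\{(x,t)\in\bar E:\ t>t_x\}.
$$
Choose $L\perp E$ with $\dim L=\dim\bar E_0$. For $u=(x,t)$ in the closure of $\Omega$, let
$$
\Phi(u):=\int_{S_L}F\big(x+\sqrt{[u,u]-1}\,\omega\big)\,d\omega,
$$
where $d\omega$ is the uniform probability. The argument of $F$ has norm $\sqrt{t^2-1}$. Thus $\Phi$ is continuous, $|\Phi(u)|\lesssim w(|u|)$, and $\Phi(\bar x)=F(x)$ for $x\in E$.

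\emph{Step 1: an open set of identities.} Call a linear map $A:\bar E_0\to\bar E$, or $A:\bar E\to\bar E$, \emph{expanding} if $[Az,Az]>[z,z]$ for all $z\neq0$ and the last coordinate of $A(0,1)$ is positive. These maps form an open set. Each of them sends the connected set $\{(x,t):t\geq t_x\}$ into $\Omega\cup(-\Omega)$, hence into $\Omega$. A composition of expanding maps is expanding. We claim that
\begin{equation}\label{open}
\int_\bH\Phi(A\bar x)\,d\nu(x)=0\qquad\text{for every expanding }A:\bar E_0\to\bar E .
\end{equation}
Write the positive definite form $[Az,Az]-[z,z]$ as $\|Tz\|^2$, with $T:\bar E_0\to L$ linear. For $R\in O(L)$, the map $z\mapsto Az+(RTz,0)$ preserves $[\cdot,\cdot]$ and sends $(0,1)$ to a vector with positive last coordinate. By Witt's theorem it extends to a Lorentz transformation of $(E_0+E+L)\oplus\R$, and so it defines an isometry $g_R$ of $\bH$. Since $\|T\bar x\|^2=[A\bar x,A\bar x]-1$, the mean of $F(g_Rx)$ over $R$ is $\Phi(A\bar x)$ for $x\in E_0$. This proves Equation \ref{open}.

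\emph{Step 2: smoothing.} Let $dB$ be a Haar measure on $GL(\bar E)$, and let $\chi$ be a smooth probability density whose support is a compact set of expanding maps. The support can be taken arbitrarily close to the identity, because $(x,t)\mapsto((1-\epsilon)x,(1+\epsilon)t)$ is expanding for $0<\epsilon<1$. Put
$$
\Psi(u):=\int\Phi(Bu)\chi(B)\,dB,\qquad u\in\Omega .
$$
By Fubini's theorem, $\Psi$ also satisfies Equation \ref{open}. For small $h$ we have $u+h=C_hu$, where $C_h:=I+hu^{\mathsf T}/|u|^2$, and therefore
$$
\Psi(u+h)=\int\Phi(Bu)\chi(BC_h^{-1})\,dB .
$$
Differentiating in $h$ shows that $\Psi$ is smooth and that, for each multi-index $\beta$,
\begin{equation}\label{symbol}
|\partial^\beta\Psi(u)|\lesssim w(|u|)\,|u|^{-|\beta|},\qquad u\in\Omega .
\end{equation}

\emph{Step 3: $\Phi$ is a polynomial.} Locally uniformly in the expanding map $A$, the norm $|A\bar x|$ is comparable to $t_x$, since $|A\bar x|\geq\|T\bar x\|$ and $T$ is injective. By Equation \ref{symbol}, every derivative of $\Psi(A\bar x)$ in the entries of $A$ is then bounded by a multiple of $w(\|x\|)$. So we may differentiate Equation \ref{open} for $\Psi$ under the integral sign. We evaluate at $A(x,t)=tu$, which is expanding for $u\in\Omega$, and obtain
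\begin{equation}\label{deriv}
\int_\bH(\partial^\beta\Psi)(t_xu)\,q(\bar x)\,d\nu(x)=0,\qquad u\in\Omega,
\end{equation}
for every homogeneous polynomial $q$ of degree $|\beta|$.

Let $m:=\lfloor s\rfloor+1$. Fix $u\in\Omega$ and a multi-index $\gamma$ with $|\gamma|=m$, and put $f(\rho):=(\partial^\gamma\Psi)(\rho u)$ for $\rho\geq1$. Then $|f^{(j)}(\rho)|\lesssim w(\rho)\rho^{-m-j}$. Equation \ref{deriv} at the points $\rho u$ gives
$$
\int_\bH f^{(j)}(\rho t_x)\,q(\bar x)\,d\nu(x)=0,\qquad\rho\geq1,
$$
for $q$ homogeneous of degree $m+j$. Since $m>s$, integration by parts gives
$$
t^{-j}f(t)=\frac{(-1)^j}{(j-1)!}\int_1^\infty(\rho-1)^{j-1}f^{(j)}(\rho t)\,d\rho,\qquad j\geq1,\ t\geq1 .
$$
We may combine the last two formulas by Fubini's theorem, because
$$
\rho^{j-1}|f^{(j)}(\rho t_x)\,q(\bar x)|\lesssim w(\rho)\rho^{-m-1}w(t_x).
$$
As $q(\bar x)=t_x^{m+j}q(x/t_x,1)$ and $j$ is arbitrary, we find that
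$$
\int_\bH p(x/t_x)\,t_x^mf(t_x)\,d\nu(x)=0
$$
for every polynomial $p$ on $E_0$. The measure $t_x^mf(t_x)\,d\nu(x)$ is finite, and $x\mapsto x/t_x$ is a homeomorphism of $E_0$ onto its open unit ball. By the Weierstrass theorem this measure is zero. Since $0$ is in the support of $\nu$, it follows that $\partial^\gamma\Psi(u)=f(1)=0$.

Thus $\Psi$ is a polynomial of degree at most $s$ on $\Omega$. When the support of $\chi$ shrinks to the identity, $\Psi\to\Phi$ pointwise. So $\Phi=\sum_{k\leq s}\Phi_k$ on $\Omega$ and on its closure, with $\Phi_k$ a homogeneous polynomial of degree $k$.

\emph{Step 4: the degrees that occur.} The left side of Equation \ref{open} is now a polynomial in $A$ that vanishes on a nonempty open set, so it vanishes for every linear $A$. Take $Az=[z,\bar y]u$, with $y\in\bH$ and $u\in\bar E$. Then
$$
\sum_{k\leq s}\Phi_k(u)\int_\bH\kappa(x,y)^k\,d\nu(x)=0 .
$$
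Each term vanishes, by homogeneity in $u$. Hence for each $k$ either $\Phi_k=0$ or $\nu\in\cN_{\{k\}}$. Since $F(x)=\Phi(\bar x)$ on $\bH_E$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{hyper}}]
Let $N\neq\{0\}$ be a null space and $K:=K(N)$. The finite dimensional measures of $N$ form a vector space $V$. By Corollary \ref{reduce}, $\{0\}$ and the spaces $V\cap\cN_{\{k\}}$, with $k\leq s$ and $k\notin K$, are proper subspaces of $V$. There are finitely many of them, so some $\nu\in V$ lies in none.

By Lemma \ref{hyplem}, every $F\in N^\perp$ belongs to $\sum_{k\in K}\cP_k(\bH_E)$ on each $\bH_E$. So all finite dimensional measures of $\cN_K$ lie in $N$, and Corollary \ref{reduce} gives $N=\cN_K$.

The same argument shows that $F$ is a polynomial when $N(F)\neq\{0\}$. Conversely, a polynomial of degree at most $m$ is a combination of the functions $e^{j\theta}$, $|j|\leq m$, on every geodesic. A nonzero finitely supported measure on one geodesic that annihilates these functions lies in its null space.
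\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{hypercor}}]
Apply Theorem \ref{hyper} to $F(x):=f(d(x,0))$. If $f(r)$ is a polynomial in $\cosh r$, then $F$ is a polynomial in $t_x$. If $F$ is a polynomial, then $f(|\theta|)$ is an even finite combination of the functions $e^{j\theta}$, $j\in\Z$, that is, a polynomial in $\cosh\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sphere}}]
Let $N$ be a null space, $K:=K(N)$ and $F\in N^\perp$. Suppose that $\dim E\geq2$ and that $F|_{S_E}$ has a nonzero component in $\cY_k(E)$. We show that $k\in K$.

Let $\nu\in N$ be concentrated on $S_{E_0}$, where we may assume that $E_0\supset E$. Take $E'\supsetneq E_0$. The function $F|_{S_{E'}}$ has a nonzero component of some degree $k'\geq k$ with $k'-k$ even. Otherwise $F(x)+(-1)^kF(-x)$ would be a polynomial of degree less than $k$ on $S_{E'}$, and hence on $S_E$.

The measure $\nu$ annihilates the $O(E')$-orbit of $F|_{S_{E'}}$, so it annihilates $\cY_{k'}(E')$. By Equation \ref{restr} it annihilates $\cP_{k'}(S_{E_0})$, which contains $\cP_k(S_{E_0})$. Corollary \ref{reduce} now gives $k\in K$.

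It follows that, on every $S_E$, the function $F$ is in the closed span of the spaces $\cY_k(E)$, $k\in K$. So the finite dimensional measures of $\cN_K$ lie in $N$, and $N=\cN_K$ by Corollary \ref{reduce}. The Weierstrass theorem and the same corollary give $\cN_{\Z_+}=\{0\}$.

If neither the even nor the odd part of $F$ is a polynomial, then the restrictions of $F$ have nonzero components of arbitrarily large even and odd degrees. Hence $K(N(F))=\Z_+$, and $F$ is determining. If one of the two parts is a polynomial, take $k$ of that parity and larger than its degree. The measure $\cos(k\theta)\,d\theta$ on a great circle is then a nonzero element of $N(F)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Vol. 1, Amer. Math. Soc., 2000.

\bibitem{BST} L. Brown, B. M. Schreiber and B. A. Taylor, \emph{Spectral synthesis and the Pompeiu problem}, Ann. Inst. Fourier 23 (1973), 125--154.

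\bibitem{Chr} J. P. R. Christensen, \emph{The small ball theorem for Hilbert spaces}, Math. Ann. 237 (1978), 273--276.

\bibitem{GK} E. A. Gorin and A. L. Koldobskii, \emph{On potentials of measures in Banach spaces}, Siberian Math. J. 28 (1987), 46--59.

\bibitem{Groemer} H. Groemer, \emph{Geometric Applications of Fourier Series and Spherical Harmonics}, Cambridge Univ. Press, 1996.

\bibitem{Gauss} J. C. Guella, \emph{On Gaussian kernels on Hilbert spaces and kernels on hyperbolic spaces}, arXiv:2007.14697.

\bibitem{Guella} J. C. Guella, \emph{Generalization of the energy distance by Bernstein functions}, arXiv preprint, February 2021.

\bibitem{HJ} N. Henze and M. D. Jim\'enez-Gamero, \emph{Logarithmic energy distances and Gini covariance for Hilbert-valued random elements}, arXiv:2606.18365.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

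\bibitem{Kol} A. L. Koldobskii, \emph{Convolution equations in certain Banach spaces}, Proc. Amer. Math. Soc. 111 (1991), 755--765.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks 6 (1993), 861--867.

\bibitem{Linde} W. Linde, \emph{On Rudin's equimeasurability theorem for infinite dimensional Hilbert spaces}, Indiana Univ. Math. J. 35 (1986), 235--243.

\bibitem{Lyons13} R. Lyons, \emph{Distance covariance in metric spaces}, Ann. Probab. 41 (2013), 3284--3305.

\bibitem{Lyons14} R. Lyons, \emph{Hyperbolic space has strong negative type}, Illinois J. Math. 58 (2014), 1009--1013.

\bibitem{Lyons20} R. Lyons, \emph{Strong negative type in spheres}, Pacific J. Math. 307 (2020), 383--390.

\bibitem{Mattner} L. Mattner, \emph{Strict definiteness of integrals via complete monotonicity of derivatives}, Trans. Amer. Math. Soc. 349 (1997), 3321--3342.

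\bibitem{Olsh} G. I. Olshanski, \emph{Unitary representations of infinite dimensional pairs $(G,K)$ and the formalism of R. Howe}, in Representation of Lie Groups and Related Topics, Gordon and Breach, 1990, 269--463.

\bibitem{Plat90} S. S. Platonov, \emph{Invariant subspaces in certain function spaces on $n$-dimensional Lobachevsky space}, Math. USSR-Sb. 65 (1990), 439--464.

\bibitem{Plat95} S. S. Platonov, \emph{Invariant subspaces in certain function spaces on Euclidean space}, Math. Scand. 76 (1995), 115--138.

\bibitem{Sitaram} A. Sitaram, \emph{Fourier analysis and determining sets for Radon measures on $\R^n$}, Illinois J. Math. 28 (1984), no. 2.

\bibitem{ZGD} J. Ziegel, D. Ginsbourger and L. D\"umbgen, \emph{Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures}, arXiv:2206.07588.

\end{thebibliography}

\end{document}
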